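# CRAIG VERSUS RANDOMIZED LEAST-NORM SOLVERS: AN OPTIMALITY PROPERTY FOR EACH RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Craig's method for $\min\|x\|$ subject to $Ax=b$ minimizes the error over a Krylov subspace. We compare it, one problem at a time and in exact arithmetic, with all randomized adaptive algorithms that use products with $A$ and $A^*$. The competitor may be designed for the singular values of $A$ and the singular coefficients of $b$, but must succeed with probability $2/3$ in every pair of orthonormal bases. Suppose $A$ has a nontrivial null space and the competitor attains error $\varepsilon$ with $t$ products. We prove that CRAIG attains error $1260\varepsilon$ in $7t+4$ iterations under any one of three conditions:

1. The nonzero singular values are at least double (complex data) or triple (real data).
2. The data are complex, and the competitor still succeeds when at most $2t+2$ singular components are removed from $b$.
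3. The competitor still succeeds when at most $4t+4$ decoupled homogeneous equations are appended.

No constant depends on the dimension, the condition number or $\varepsilon$. Similar results hold for LSQR and CG. Under the same kinds of conditions, and for a singular value underestimate that is not nearly exact, Arioli's Gauss-Radau bounds are optimal up to constants among all guaranteed termination rules. The LNLQ bound is within a further factor $O(t)$ in accuracy.

**Key words.** Linear least-norm problem, instance optimality, matrix-vector complexity, CRAIG, LNLQ, Gauss-Radau quadrature.

**AMS subject classifications.** 65F10, 65F20, 65Y20, 68Q17, 68W20

## 1. Introduction

Consider a consistent system $Ax=b$ with $A\in\mathbb F^{m\times n}$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Its least-norm solution and multiplier are

$$x_\star=A^\dagger b,\qquad y_\star=(AA^*)^\dagger b. \tag{1}$$

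Three methods approximate them from the Golub and Kahan (1965) process. CRAIG (Craig, 1955) minimizes the error in $x$, LSQR (Paige and Saunders, 1982) the residual, and LNLQ (Estrin, Orban, and Saunders, 2019) the error in $y$. Each minimization is over a particular Krylov subspace, so none of them excludes a much faster algorithm that leaves that subspace.

**Motivation.** Estrin et al. (2019) want to compute (1) cheaply, with control of the error, for use inside an optimization method. We ask whether, on the problem at hand, another algorithm could reach or certify the same accuracy with far fewer products. Candidates include deflation, block methods with extra random vectors, and randomized preconditioners (Frangella, Tropp, and Udell, 2023).

For deterministic algorithms, an adversary can choose the singular vectors in response to the queries. This shows that Krylov information is optimal to within a factor of about two on orthogonally invariant classes (Chou, 1987; Nemirovsky, 1991). The argument does not apply to randomized algorithms.

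For those, Braverman, Hazan, Simchowitz, and Woodworth (2020) obtain lower bounds from Wishart matrices. Dereziński, Epperly, and Meyer (2026) and Shamir (2026) show that order $\kappa\log(1/\varepsilon)$ products are needed in the worst case at condition number $\kappa$. Chen et al. (2026) treat general spectral sets for algorithms without the transpose. These three papers build on the block Krylov reduction of Chewi et al. (2024), and construct hard matrices with highly repeated eigenvalues. They do not determine the cost of a given problem, on which CRAIG may be much faster than its worst case and deflation may be affordable.

We give a lower bound in terms of the actual convergence curve of CRAIG on the given pair $(A,b)$. It is a form of instance optimality (Fagin, Lotem, and Naor, 2003), in which changes of basis play the role that reorderings play for Afshani, Barbay, and Chan (2017). For simple singular values, the competitor must also cope with a change in $O(t)$ singular components. We do not know whether this requirement can be dropped.

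Section 2 collects background. Section 3 states and proves the main result. Section 4 treats guaranteed termination, section 5 treats CG, and section 6 discusses the limits of the results.

**Notation and assumptions.** Norms are Euclidean, $A^*$ is the conjugate transpose, and $\oplus$ is the direct sum. The set of distinct nonzero eigenvalues of $AA^*$ is $\Lambda$, and $\sigma_r$ is the smallest nonzero singular value. The *singular components* of $b$ are its projections on the eigenspaces of $AA^*$. The real polynomials of degree at most $k$ form $\Pi_k$. We set

$$s=1\ \text{ if }\mathbb F=\mathbb C,\qquad s=2\ \text{ if }\mathbb F=\mathbb R.$$

Arithmetic is exact, and only products with $A$ or $A^*$ are counted.

## 2. Background

### 2.1. Methods based on the Golub-Kahan process

The process generates a real lower bidiagonal $L_k$ such that $L_kL_k^T$ is the Lanczos tridiagonal for $AA^*$ and $b$. Let $x_k^C,y_k^C$ be the CRAIG iterates, which cost $2k-1$ products. Let $r_k$ be the LSQR residual and $y_k^L$ the LNLQ iterate. In polynomial form, the minimization properties are

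$$\|x_\star-x_k^C\|=\min\{\|\pi(A^*A)x_\star\| : \pi\in\Pi_k,\ \pi(0)=1\}, \tag{2}$$

$$\|r_k\|=\min\{\|\pi(AA^*)b\| : \pi\in\Pi_k,\ \pi(0)=1\}, \tag{3}$$

$$\|y_\star-y_k^L\|=\min\{\|\pi(AA^*)y_\star\| : \pi\in\Pi_k,\ \pi(0)=1,\ \pi'(0)=0\}. \tag{4}$$

See Estrin et al. (2019, Propositions 1 and 3) and Paige and Saunders (1982). The derivations are the same over $\mathbb C$. Before termination, the minimizer in (3) has all its roots in $[\sigma_r^2,\|A\|^2]$. Beyond termination, we take the iterates to be exact and the bounds below to be zero.

### 2.2. Gauss-Radau bounds

Fix $\sigma_{\rm est}\in(0,\sigma_r)$. Change the last diagonal entry of $L_k$ to obtain $\widetilde L_k$ with smallest singular value $\sigma_{\rm est}$. For the small problem $\widetilde L_kx=\|b\|e_1$, let $|\widetilde\tau_k|$ be the $x$-error of CRAIG iterate $k-1$, and let $|\widetilde\zeta_k|$ be the $y$-error of LNLQ iterate $k$. These are the scalars computed by Estrin et al. (2019, section 5), and

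$$\|x_\star-x_k^C\|\le|\widetilde\tau_k|,\qquad \|y_\star-y_k^C\|\le|\widetilde\tau_k|/\sigma_{\rm est},\qquad \|y_\star-y_k^L\|\le|\widetilde\zeta_k|. \tag{5}$$

The first two are slightly weakened forms of the bounds of Arioli (2013). The third is the LNLQ bound.

### 2.3. Competing algorithms

A *$t$-product algorithm* receives $b$ and a random seed. It requests at most $t$ products $Av$ or $A^*u$, each chosen from the earlier answers, and then returns an output. Its decisions are arbitrary Borel functions, defined for all inputs.

A *rotation* of $(A,b)$ is a pair $(UAV^*,Ub)$ with $U,V$ unitary over $\mathbb F$. An algorithm *attains error $\varepsilon$ on $(A,b)$* if, on every rotation, its output is within $\varepsilon$ of the least-norm solution with probability at least $2/3$. *Attaining residual $\varepsilon$* is defined likewise.

Rotations prevent the algorithm from having the answer built in. It may still depend on all singular values, on the norms of all singular components of $b$, and hence on every $L_k$.

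## 3. Optimality of CRAIG

### 3.1. Main result

Let $t\ge0$ be an integer. If $|\Lambda|>2t+2$, let $J\subset\Lambda$ be the set given by Lemma 2 below with $d=t+1$. Otherwise let $J=\emptyset$. Thus $|J|\le 2t+2$, and $J$ depends only on $\Lambda$ and $t$.

A *$t$-companion* of $(A,b)$ is any of the following problems.

- **(C1)** The problem $(A,b)$ itself, provided every nonzero singular value has multiplicity at least $s+1$.
- **(C2)** The problem $(A,b')$, where $b'$ is $b$ with the singular components belonging to $J$ removed, provided every nonzero singular value has multiplicity at least $s$. Over $\mathbb C$ this is no restriction.
- **(C3)** The problem $(A\oplus\Delta,\ b\oplus0)$, where $\Delta=\bigoplus_{z\in J}\sqrt z\,I_s$. This is available for every real or complex problem.

**Theorem 1.** *Let $Ax=b$ be consistent, $\varepsilon>0$ and $k=7t+4$.*

(i) *If $\operatorname{rank}A<n$ and a $t$-product algorithm attains error $\varepsilon$ on a $t$-companion of $(A,b)$, then CRAIG applied to $(A,b)$ satisfies $\|x_\star-x_k^C\|\le1260\,\varepsilon$.*

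(ii) *If a $t$-product algorithm attains residual $\varepsilon$ on a $t$-companion of $(A,b)$, then LSQR applied to $(A,b)$ satisfies $\|r_k\|\le45\,\varepsilon$.*

By (2), removing singular components never increases the error of CRAIG. This gives a two-sided statement with no assumption on multiplicities.

**Corollary 1.** *Let $\mathbb F=\mathbb C$ and $\operatorname{rank}A<n$. Let $k(\varepsilon)$ be the first iteration at which CRAIG has error at most $\varepsilon$ on $(A,b)$. Let $t(\varepsilon)$ be the least $t$ such that, for each $b'$ obtained from $b$ by removing singular components, some $t$-product algorithm attains error $\varepsilon$ on $(A,b')$. Then*

$$\tfrac17\big(k(1260\varepsilon)-4\big)\le t(\varepsilon)\le2k(\varepsilon).$$

*Proof.* The lower bound is Theorem 1(i) with (C2). The upper bound is attained by CRAIG. ∎

To prove Theorem 1, we extract a polynomial for (2) from an arbitrary algorithm. We replace a singular value $\sqrt z$ that $b$ does not excite by zero, and average the error over rotations. Each component of the mean error turns out to be a polynomial in $z$. Evaluating each of these at its own eigenvalue gives, up to scale, the error of a single Krylov iterate.

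### 3.2. Measures that no algorithm detects

Let $N$ be a finite complex Borel measure on pairs $(Y,T)$, where $Y$ lies in a Euclidean space and $T\in\mathbb F^{m\times n}$. Its Fourier transform is

$$\widehat N(\eta,\Xi)=\int\exp\big(i\langle\eta,Y\rangle+2i\operatorname{Re}\operatorname{tr}\Xi^*T\big)\,dN.$$

**Lemma 1.** *Suppose $\widehat N(\eta,\Xi)=0$ whenever $\operatorname{rank}\Xi\le d$. Let $f$ be the bounded scalar output of a deterministic algorithm that reads $Y$ and makes at most $d$ products with $T$ or $T^*$. Then $\int f\,dN=0$.*

*Proof.* Let $\ell$ be a real-linear map on the space of pairs, and let $\varkappa$ be the image of $|N|$ under $\ell$. Disintegrate $N=\int N_y\,\varkappa(dy)$, where $N_y$ is carried by $\ell^{-1}(y)$ and has total variation at most one. For every frequency $\vartheta=(\eta,\Xi)$,

$$\widehat N(\vartheta+\ell^T\zeta)=\int e^{i\langle\zeta,y\rangle}\,\widehat N_y(\vartheta)\,\varkappa(dy).$$

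Suppose the left side vanishes for all $\zeta$ and all $\vartheta$ in a set $\mathcal C$. By uniqueness of Fourier transforms, for almost every $y$ the function $\widehat N_y$ vanishes on a countable dense subset of $\mathcal C$. By continuity it then vanishes on $\mathcal C$.

Taking $\ell(Y,T)=Y$ reduces the lemma to the case where $Y$ is constant. We now use induction on $d$. If $d=0$, then $f$ is constant and $\widehat N(0,0)=0$.

If $d>0$, the first product is $\ell(Y,T)=Tv$ or $T^*u$ for a fixed vector. Adding $\ell^T\zeta$ to a frequency changes $\Xi$ by a matrix of rank at most one. Hence almost every $N_y$ satisfies the hypothesis with $d-1$. On $\ell^{-1}(y)$, the function $f$ is computed with $d-1$ further products. Thus $\int f\,dN_y=0$ for almost every $y$. ∎

### 3.3. The polynomial attached to an algorithm

Let $\Sigma$ be a rectangular diagonal matrix with nonnegative entries. Let $\lambda_l$ be the squared norm of its column $l$, and let $\xi$ be a real vector with one entry per column. Let $Z\subset[0,\infty)$ be finite with $|Z|\ge d+1$. For $z\in Z$, define

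$$\Sigma_z=\Sigma\oplus\bigoplus_{z'\in Z\setminus\{z\}}\sqrt{z'}\,I_s .$$

These matrices have a common size, which we call $m\times n$ in this subsection.

In *experiment $z$*, we draw independent Haar-distributed $U$ and $V$. An algorithm receives $x=V(\xi\oplus0)$ and makes at most $d$ products with $U\Sigma_zV^*$ or its adjoint. We write $\mathbb E_z$ for the expectation, and $u_l,v_l$ for the columns of $U,V$. Let $\mathcal L$ be a set of column indices of $\Sigma$.

**Proposition 1.**

(i) *If the output $h$ is a bounded real number, there is $P\in\Pi_d$ with $P(z)=\mathbb E_zh$ on $Z$.*

(ii) *If the output is $w\in\mathbb F^n$ and $w^*v_l$ is bounded for $l\in\mathcal L$, there are $f_l\in\Pi_d$ and a single $R\in\Pi_d$ such that, for all $l\in\mathcal L$,*

$$f_l(z)=\operatorname{Re}\mathbb E_z\,w^*v_l\quad(z\in Z),\qquad f_l(\lambda_l)=\xi_lR(\lambda_l).$$

(iii) *If $\lambda_l>0$ on $\mathcal L$, then (ii) holds for outputs $w\in\mathbb F^m$ with $u_l$ in place of $v_l$, and with $f_l(\lambda_l)=\sqrt{\lambda_l}\,\xi_lR(\lambda_l)$.*

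*Proof.* Let $G\in\mathbb F^{m\times m}$ and $G'\in\mathbb F^{n\times n}$ have independent entries with density proportional to $e^{-|g|^2}$, and call their columns $g_l$ and $g_l'$. Put

$$S=GG^*,\qquad S'=G'G'^*,\qquad X=G'(\xi\oplus0),\qquad T=G\Sigma_zG'^*.$$

The polar factors $U=S^{-1/2}G$ and $V=S'^{-1/2}G'$ are independent and Haar distributed. Moreover,

$$U\Sigma_zV^*=S^{-1/2}TS'^{-1/2},\qquad x=S'^{-1/2}X.$$

The experiment can therefore be run by reading $Y=(S,S',X)$ and making $d$ products with $T$ or $T^*$.

Let $N_z$ be the law of $(Y,T)$. Let $N_z^l$ be the vector measure $B\mapsto\mathbb E_z[g_l'\,\mathbf 1_B(Y,T)]$. We compute their Fourier transforms with the phase

$$\operatorname{tr}\Theta S+\operatorname{tr}\Theta'S'+2\operatorname{Re}\omega^*X+2\operatorname{Re}\operatorname{tr}\Xi^*T,$$

where $\Theta,\Theta'$ are Hermitian.

For a Gaussian vector $g$ as above, a Hermitian $F$ and $M=I-iF$, diagonalizing $F$ gives

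$$\mathbb E\,e^{ig^*Fg+2i\operatorname{Re}\zeta^*g}=(\det M)^{-1/s}e^{-\zeta^*M^{-1}\zeta}. \tag{6}$$

Inserting a factor $g$ in this expectation multiplies the result by $iM^{-1}\zeta$.

The phase splits into independent terms, one for each diagonal entry of a block of $\Sigma_z$ and one for each remaining row or column. An entry $\sigma$ with coefficient $\xi_l$ contributes (6) for the vector $(g_l,g_l')$, with

$$M=\begin{bmatrix}C&-i\sigma\Xi\\-i\sigma\Xi^*&C'\end{bmatrix},\qquad \zeta=\begin{bmatrix}0\\ \xi_l\omega\end{bmatrix},\qquad C=I-i\Theta,\quad C'=I-i\Theta'.$$

This $M$ is nonsingular because its Hermitian part is $I$. Define

$$W(z)=C'+z\,\Xi^*C^{-1}\Xi,\qquad D(z)=\det W(z),\qquad K(z)=i\operatorname{adj}(W(z))\,\omega.$$

Block elimination gives $\det M=D(\sigma^2)\det C$ and

$$iM^{-1}\zeta=\frac{\xi_l}{D(\sigma^2)}\begin{bmatrix}i\sigma C^{-1}\Xi K(\sigma^2)\\K(\sigma^2)\end{bmatrix}. \tag{7}$$

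For a zero column with no matching row, the multiplier is $i\xi_lC'^{-1}\omega$. This equals the lower block of (7) at $\sigma=0$.

A block $\sqrt{z'}I_s$ has $s$ entries and zero coefficients, so by (6) it contributes exactly $(D(z')\det C)^{-1}$. Experiment $z$ omits one such block. Hence, for a factor $\Phi$ independent of $z$ and $l$,

$$\widehat N_z=\Phi D(z),\qquad \widehat N_z^l=\Phi D(z)\,\frac{\xi_lK(\lambda_l)}{D(\lambda_l)}. \tag{8}$$

Suppose $\operatorname{rank}\Xi\le d$. Every minor of $W(z)$ then has degree at most $d$ in $z$, and so do $D$ and $K$. Fix $d+1$ points $z_j\in Z$ with Lagrange polynomials $\ell_j$, and define for real $z$

$$\bar N_z^l=\sum_j\ell_j(z)N^l_{z_j}.$$

The second formula of (8) holds for $\bar N^l_z$ at these frequencies. In particular, the transform of $\bar N^l_{\lambda_l}$ is $\Phi\,\xi_lK(\lambda_l)$. The following measures therefore satisfy the hypothesis of Lemma 1, coordinate by coordinate:

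- $N_z-\sum_j\ell_j(z)N_{z_j}$ and $N_z^l-\bar N_z^l$, for $z\in Z$;
- $\sum_{l\in\mathcal L}\gamma_l\bar N^l_{\lambda_l}$, for real $\gamma_l$ such that $\sum_l\gamma_l\xi_l\pi(\lambda_l)=0$ for all $\pi\in\Pi_d$.

We apply Lemma 1 for each value of the seed and then average. The first measure gives (i).

For (ii), write $w^*v_l=\widetilde w^*g_l'$ with $\widetilde w=S'^{-1/2}w$. The vector $\widetilde w$ is computed from $Y$ and $d$ products. Apply Lemma 1 to the coordinates of $\widetilde w^*\mathbf 1\{\|\widetilde w\|\le c\}$. Then let $c\to\infty$, using dominated convergence and the boundedness of $w^*v_l$. With

$$f_l=\sum_j\big(\operatorname{Re}\mathbb E_{z_j}w^*v_l\big)\,\ell_j,$$

we obtain $f_l(z)=\operatorname{Re}\mathbb E_zw^*v_l$ on $Z$, and $\sum_l\gamma_lf_l(\lambda_l)=0$ for every $\gamma$ as above. The latter says that the vector $(f_l(\lambda_l))_l$ lies in the subspace $\{(\xi_l\pi(\lambda_l))_l:\pi\in\Pi_d\}$. This proves (ii).

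For (iii), replace $g_l'$ and $S'$ by $g_l$ and $S$, and use the upper block of (7). It is $\sigma\xi_l/D(\sigma^2)$ times a vector polynomial of degree at most $d$ in $\sigma^2$. ∎

### 3.4. Choice of $J$

We will know that the $f_l$ are small on $J\cup\{0\}$, and we need their values on $\Lambda$. The next lemma makes this passage with an absolute constant. It also removes the components in $J$.

**Lemma 2.** *Let $d\ge1$ and let $\Lambda\subset(0,\infty)$ be finite with $|\Lambda|>2d$. There are a set $J\subset\Lambda$ with $d\le|J|\le2d$, a probability measure $\nu$ on $J\cup\{0\}$, and $\rho\in\Pi_{6d-4}$ such that $\rho(0)=1$, $\rho=0$ on $J$, and*

$$\rho(\lambda)^2f(\lambda)^2\le900\int f^2\,d\nu\qquad(f\in\Pi_d,\ \lambda\in\Lambda). \tag{9}$$

*Proof. Step 1: a decaying polynomial.* Let $\Lambda_0=\Lambda\cup\{0\}$. By the alternation theorem, there is $P$ of degree $2d-1$ with $|P|\le1$ on $\Lambda_0$ that alternates between $\pm1$ at $2d$ points of $\Lambda_0$. Its roots $\theta_j$ lie strictly between those points. Since $|P|$ is strictly decreasing to the left of the first root, the first alternation point is $0$. After a change of sign,

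$$P(\lambda)=\prod_j(1-\lambda/\theta_j),\qquad\text{and we set}\quad \mu=\sum_j1/\theta_j.$$

At a negative argument, the Lagrange polynomials of the alternation points have alternating signs. Therefore

$$|q(-1/\mu)|\le P(-1/\mu)\max_{\Lambda_0}|q|\le e\max_{\Lambda_0}|q|\qquad(q\in\Pi_{2d-1}). \tag{10}$$

Put $Q(\lambda)=(1-P(\lambda))/(\mu\lambda)$, so that $Q\in\Pi_{2d-2}$ and $Q(0)=1$. If $0\le\mu\lambda\le2$, every factor of $P(\lambda)$ has modulus at most one, and telescoping gives $|1-P(\lambda)|\le\mu\lambda$. Hence

$$0\le Q(\lambda)\le\min\{1,\,2/(\mu\lambda)\}\qquad(\lambda\in\Lambda). \tag{11}$$

*Step 2: the set $J$.* We use a weighted form of the optimal design argument of Kiefer and Wolfowitz (1960). Let $\phi(\lambda)=(\lambda,\dots,\lambda^d)^T$. Over weights $\eta_\lambda\ge0$, maximize

$$\log\det B-\sum_{\lambda\in\Lambda}\eta_\lambda(1+\mu\lambda),\qquad B=\sum_{\lambda\in\Lambda}\eta_\lambda\phi(\lambda)\phi(\lambda)^T.$$

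The vectors $\phi(\lambda)$ span $\mathbb R^d$, and the objective tends to $-\infty$ as $\|\eta\|\to\infty$. A maximizer therefore exists, with $B$ positive definite. Let $J$ be its support, so $|J|\ge d$.

With $\Gamma=\phi^TB^{-1}\phi$, the optimality conditions say that $\Gamma(\lambda)\le1+\mu\lambda$ on $\Lambda$, with equality on $J$. Thus $p=1+\mu\lambda-\Gamma\in\Pi_{2d}$ satisfies

$$p(0)=1,\qquad p=0\ \text{ on }J,\qquad 0\le p\le1+\mu\lambda\ \text{ on }\Lambda_0. \tag{12}$$

In particular $|J|\le2d$. Because $\eta_\lambda\phi(\lambda)\phi(\lambda)^T\preceq B$, we have $\eta_\lambda\Gamma(\lambda)\le1$. Hence $\eta_\lambda\le1/(1+\mu\lambda)$ on $J$.

*Step 3: the total weight is bounded.* Factor $p=\prod_j(1-c_j\lambda)$ over $\mathbb C$. Put $a_j=\max\{\operatorname{Re}c_j,0\}$ and $\widetilde p=\prod_j(1-a_j\lambda)$. Then $|\widetilde p|\le|p|$ on $[0,\infty)$ and $\widetilde p(-1/\mu)\ge1$. The function

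$$q(\lambda)=\frac{1-\widetilde p(\lambda)/\widetilde p(-1/\mu)}{1+\mu\lambda}$$

belongs to $\Pi_{2d-1}$, and $|q|\le2$ on $\Lambda_0$ by (12). Differentiating its numerator gives $q(-1/\mu)=\sum_ja_j/(\mu+a_j)$. The $a_j$ include $1/\lambda$ for every $\lambda\in J$. By (10),

$$\bar\eta:=\sum_{\lambda\in J}\eta_\lambda\le\sum_{\lambda\in J}\frac1{1+\mu\lambda}\le q(-1/\mu)\le2e.$$

*Step 4: conclusion.* Let $\delta_0$ be the unit mass at $0$, and set

$$\rho=pQ^2,\qquad \nu=\frac{(1+\sqrt{\bar\eta})\,\delta_0+\eta/\sqrt{\bar\eta}}{1+2\sqrt{\bar\eta}}.$$

For $f\in\Pi_d$, the difference $f-f(0)$ is a linear combination of the entries of $\phi$. Writing $\|f\|_\eta^2=\sum\eta_\lambda f(\lambda)^2$, we get $|f(\lambda)-f(0)|\le\sqrt{\Gamma(\lambda)}\,\|f-f(0)\|_\eta$. For $\lambda\in\Lambda$, the triangle and Cauchy-Schwarz inequalities then give

$$\frac{|f(\lambda)|}{\sqrt{1+\mu\lambda}}\le(1+\sqrt{\bar\eta})|f(0)|+\|f\|_\eta\le(1+2\sqrt{\bar\eta})\Big(\int f^2d\nu\Big)^{1/2}.$$

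By (11) and (12), $|\rho|\sqrt{1+\mu\lambda}\le(1+\mu\lambda)^{3/2}Q^2\le3^{3/2}$ on $\Lambda$. Since $3^{3/2}(1+2\sqrt{2e})<30$, (9) follows. ∎

### 3.5. Proof of Theorem 1

Put $d=t+1$. If $|\Lambda|\le2d$, then $|\Lambda|\le k$, and (2) and (3) vanish. Otherwise take $J,\nu,\rho$ from Lemma 2 and set $Z=J\cup\{0\}$.

Each companion $(A',b')$ has two properties. Outside $J$, the singular components of $b'$ have the same norms as those of $b$. For each $z\in J$, there are $s$ orthonormal left singular vectors for $\sqrt z$ that are orthogonal to $b'$.

After a rotation, therefore,

$$A'=\Sigma\oplus\bigoplus_{z\in J}\sqrt z\,I_s,$$

and $b'$ is real and supported on the rows of $\Sigma$. This is the matrix $\Sigma_0$ of subsection 3.3.

*Part (i).* The matrix $\Sigma$ has a zero column, whose index we call $0$. Let $\xi$ consist of the coordinates of the least-norm solution of the companion, except that $\xi_0=6\varepsilon$.

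Consider the following $d$-product algorithm. It receives $x$ and multiplies it by the matrix to form a right-hand side. It runs the competitor to obtain $\hat x$, and returns

$$w=(x-\hat x)\,\mathbf 1\{\|x-\hat x\|\le7\varepsilon\}.$$

Apply Proposition 1(ii) with all columns of $\Sigma$. The inequalities of Jensen and Bessel give

$$\sum_lf_l(z)^2\le49\varepsilon^2\qquad(z\in Z). \tag{13}$$

In experiment $0$, the competitor faces a rotation of $(A',b')$ with solution $x-6\varepsilon v_0$. When it succeeds, $w=x-\hat x$ and $\operatorname{Re}w^*v_0\ge5\varepsilon$. In every case $\operatorname{Re}w^*v_0\ge-7\varepsilon$. Thus

$$6\varepsilon R(0)=f_0(0)\ge\tfrac23\cdot5\varepsilon-\tfrac13\cdot7\varepsilon=\varepsilon .$$

Let $\pi=\rho R/R(0)$. It lies in $\Pi_k$, equals $1$ at $0$, and vanishes on $J$. For the original problem, (9) and (13) give

$$\|\pi(A^*A)x_\star\|^2=\frac1{R(0)^2}\sum_{\lambda_l>0}\rho(\lambda_l)^2f_l(\lambda_l)^2\le\frac{900}{R(0)^2}\int\sum_lf_l^2\,d\nu\le(1260\,\varepsilon)^2. \tag{14}$$

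The claim follows from (2).

*Part (ii).* Use Proposition 1 with left and right exchanged. The algorithm now receives $U(\xi\oplus0)$, where $\xi\oplus0=b'$, and $\mathcal L$ consists of the indices with $\lambda_l>0$. It runs the competitor, uses one more product to form the residual $r$ of $\hat x$, and sets $h=\mathbf 1\{\|r\|\le\varepsilon\}$. In every experiment,

$$r^*u_l=\xi_l-\sqrt{\lambda_l}\,\hat x^*v_l,$$

so $h\hat x^*v_l$ is bounded.

Let $P$ be the polynomial of Proposition 1(i) for the output $h$. Let $\widetilde f_l$ and $\widetilde R$ be those of Proposition 1(iii) for the output $h\hat x$. Define

$$f_l=\xi_lP-\sqrt{\lambda_l}\,\widetilde f_l\in\Pi_d,\qquad R(z)=P(z)-z\widetilde R(z)\in\Pi_{d+1}.$$

On $Z$ we have $f_l(z)=\operatorname{Re}\mathbb E_z\,hr^*u_l$, and hence $\sum_lf_l(z)^2\le\varepsilon^2$. Also $f_l(\lambda_l)=\xi_lR(\lambda_l)$ and $R(0)=\mathbb E_0h\ge2/3$.

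The polynomial $\pi=\rho R/R(0)$ has degree at most $7d-3=k$. The computation in (14) gives $\|\pi(AA^*)b\|\le30\cdot\frac32\varepsilon$, and (3) completes the proof. ∎

### 3.6. A factor of two

For repeated singular values, a larger factor in the error buys a smaller one in the cost.

**Proposition 2.** *Let $\operatorname{rank}A<n$, and let every nonzero singular value have multiplicity at least $s+1$. If a $t$-product algorithm attains error $\varepsilon$ on $(A,b)$, then after $2t+1$ products*

$$\|x_\star-x^C_{t+1}\|\le42\sqrt{t+2}\,\varepsilon.$$

*Proof.* We may assume $|\Lambda|>d=t+1$. Repeat the proof of part (i) with $J$ replaced by $\Lambda$, so that (13) holds on $\Lambda\cup\{0\}$.

The vector polynomial $f=(f_l)_l$ takes values in a subspace of dimension at most $d+1$. Let $\mathcal P$ be the orthogonal projector onto it. Then

$$\sum_l\xi_l^2R(\lambda_l)^2=\sum_lf_l(\lambda_l)^2\le\sum_l\|\mathcal Pe_l\|^2\|f(\lambda_l)\|^2\le49(d+1)\varepsilon^2.$$

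Use $R/R(0)$ in (2), with $R(0)\ge1/6$. ∎

## 4. Error upper bounds

Reaching an accuracy is different from certifying it. Estrin et al. (2019) observe that the CRAIG bounds can lag behind the true error, and they raise the prospect of a better computation of the underlying quadratic forms. We now limit what any other procedure could gain.

Call an algorithm *$\varepsilon$-safe for $x$* if, for every seed, any answer it returns is within $\varepsilon$ of $x_\star$. This must hold on every consistent system of the given size whose nonzero singular values are at least $\sigma_{\rm est}$. Safety for $y$ is defined likewise. Put

$$\delta=1-\sigma_{\rm est}^2/\sigma_r^2 .$$

**Theorem 2.** *Let $0<\sigma_{\rm est}<\sigma_r$ and $j=14t+5$. Suppose an algorithm stops within $t$ products, with probability at least $2/3$, on every rotation of a $2t$-companion of $(A,b)$. Then the bounds (5) for $(A,b)$ satisfy the following.*

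(i) *If the algorithm is $\varepsilon$-safe for $x$, then $|\widetilde\tau_j|\le180\,\varepsilon/\sqrt\delta$.*

(ii) *If it is $\varepsilon$-safe for $y$, then $|\widetilde\tau_j|/\sigma_{\rm est}\le90\,\varepsilon/\delta$ and $|\widetilde\zeta_j|\le90\,j\,\varepsilon/\delta$.*

*Proof.* We first show that a safe algorithm can be made to produce a small residual. For this step, $(A,b)$ denotes a rotation of the companion, which has the same $\sigma_r$.

Suppose the algorithm stops within $t$ products. Let $\mathcal V$ be spanned by the vectors $v$ submitted to $A$ and the answers $A^*u$ received. At most $t$ further products determine $A$ on $\mathcal V$. They give the minimizer of the residual over $\mathcal V$, whose residual $r$ lies in $\operatorname{Range}(A)$ and is orthogonal to $A\mathcal V$.

Assume $r\ne0$, and put

$$p=r/\|r\|,\qquad a=\|A^*p\|,\qquad q=A^*p/a,\qquad A_\kappa=A(I+\kappa qq^*)^{-1}\quad(\kappa>-1).$$

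Because $q\perp\mathcal V$, the matrix $A_\kappa$ gives the algorithm the same answers as $A$. Because $q\in\operatorname{Range}(A^*)$,

$$A_\kappa^\dagger=(I+\kappa qq^*)A^\dagger,\qquad (A_\kappa A_\kappa^*)^\dagger=(AA^*)^\dagger+c\,pp^*,\qquad c=\frac{(1+\kappa)^2-1}{a^2}.$$

The system $A_\kappa x=b$ is consistent. Its nonzero singular values are at least $\sigma_{\rm est}$ whenever $c\le\delta/\sigma_{\rm est}^2$. Since $p^*b=\|r\|$, its solution and multiplier differ from those for $A$ by vectors of norm $|\kappa|\|r\|/a$ and $|c|\|r\|$. Safety bounds the relevant difference by $2\varepsilon$.

Choose $\kappa>0$ with $c=\delta/\sigma_{\rm est}^2$. In case (ii) this gives

$$\|r\|\le2\varepsilon\sigma_{\rm est}^2/\delta. \tag{15}$$

In case (i) it gives $\kappa\|r\|/a\le2\varepsilon$, while letting the parameter tend to $-1$ gives $\|r\|/a\le2\varepsilon$. Add these inequalities and use $1+\kappa\ge a\sqrt\delta/\sigma_{\rm est}$ to obtain

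$$\|r\|\le4\varepsilon\sigma_{\rm est}/\sqrt\delta. \tag{16}$$

We thus have a $2t$-product algorithm that attains residual (15) or (16) on the companion. Return to the original problem and put $k=j-1$. By Theorem 1(ii), $\|r_k\|$ is at most $45$ times the corresponding right-hand side.

It remains to compare (5) with $\|r_k\|$. We may assume the process has not terminated by step $k$. Let $\pi$ be the minimizer in (3), and let $\widetilde T=\widetilde L_j\widetilde L_j^T$. This matrix differs from the Lanczos tridiagonal only in entry $(j,j)$, and $\deg\pi\le j-1$. Hence $\|b\|\,\|\pi(\widetilde T)e_1\|=\|r_k\|$. Applying (2) to the small problem gives

$$|\widetilde\tau_j|\le\|r_k\|/\sigma_{\rm est}.$$

Now put $\gamma=-\pi'(0)$, which lies in $[0,k/\sigma_r^2]$. The polynomial $(1+\gamma\lambda)\pi(\lambda)\in\Pi_j$ is admissible in (4) for the small problem. Therefore

$$|\widetilde\zeta_j|\le\|\widetilde T^{-1}+\gamma I\|\,\|r_k\|\le j\,\|r_k\|/\sigma_{\rm est}^2 .$$

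Substituting the bounds on $\|r_k\|$ proves both claims. ∎

If $\sigma_{\rm est}\le\sigma_r/2$, for example, then $\delta\ge3/4$. Under the hypotheses of Theorem 2, both of Arioli's bounds are then optimal up to absolute constants. This is consistent with the good behavior of his simple bound for $y$ in the experiments of Estrin et al. (2019).

## 5. Extension to positive definite systems

Let $H$ be Hermitian positive definite, and put $A=[\,H^{1/2}\ \ 0\,]$ with one zero column. The CG iterates for $Hy=b$ are the $y_k^C$ for $(A,b)$. If $(A',b')$ is a companion of $(A,b)$, we call $(H',b')=(A'A'^*,b')$ a companion of $(H,b)$.

**Corollary 2.** *Let $(H',b')$ be a $(2t+1)$-companion of $(H,b)$. Suppose that, for every unitary $U$, an algorithm given $Ub'$ and $t$ products with $UH'U^*$ has energy-norm error at most $\varepsilon$ with probability at least $2/3$. Then CG applied to $Hy=b$ has energy-norm error at most $1260\,\varepsilon$ after $14t+11$ iterations.*

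*Proof.* On a rotation of $(A',b')$, each product with $UH'U^*$ costs two products. One more maps the output $\hat y$ to $\hat x=VA'^*U^*\hat y$. The error of $\hat x$ equals the energy-norm error of $\hat y$, and the same relation holds between $x_k^C$ and $y_k^C$. Apply Theorem 1(i) with $2t+1$ in place of $t$. ∎

## 6. Discussion

Within the stated conditions, the convergence curve of CRAIG determines, up to constants, the number of products needed for the given matrix and right-hand side. Table 1 summarizes the comparisons.

**Table 1.** *Consequences of a competitor that uses $t$ products on the appropriate companion.*

| Competitor achieves | Golub-Kahan quantity | Iteration | Upper bound |
|---|---|---|---|
| error $\varepsilon$ ($\operatorname{rank}A<n$) | CRAIG error in $x$ | $7t+4$ | $1260\varepsilon$ |
| residual $\varepsilon$ | LSQR residual | $7t+4$ | $45\varepsilon$ |
| guarantee $\varepsilon$ for $x$ | Arioli's bound for $x$ | $14t+5$ | $180\varepsilon/\sqrt\delta$ |
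| guarantee $\varepsilon$ for $y$ | Arioli's bound for $y$ | $14t+5$ | $90\varepsilon/\delta$ |
| guarantee $\varepsilon$ for $y$ | LNLQ bound | $14t+5$ | $90(14t+5)\varepsilon/\delta$ |

We have not optimized the constants. The ratio of product counts, about $14$ in Theorem 1, cannot be lowered below $2$: the matrix is determined by $m$ products, whereas CRAIG may need $2m-1$.

The results count products for one right-hand side in exact arithmetic. They leave room for randomized methods to help through parallelism, reuse over several right-hand sides, or better behavior in finite precision. They also say nothing about preconditioners built from the entries of $A$.

Three questions remain open. The first is whether Theorem 1 holds for simple singular values when the competitor need only succeed on $(A,b)$ itself. The second is whether (C2) suffices for real matrices with simple singular values; there (6) yields a square root of $D$, and our argument fails. The third is whether the dependence on $\delta$ can be removed from Theorem 2, which is weak when $\sigma_{\rm est}$ is almost equal to $\sigma_r$.
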